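\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{The glow of Hadamard matrices: a short proof of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Omega$ be the sum of the entries of an $N\times N$ complex Hadamard matrix whose rows and columns have been multiplied by independent uniform phases. For Fourier matrices, Banica computed each even moment of $|\Omega|/N$ up to an error $O(N^{-4})$, and found that the result does not depend on the underlying group. We give a short proof, which consists in integrating one function in two different orders. It uses no partition calculus and no group structure, and gives the same formula for every complex Hadamard matrix.
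\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

Let $\mathbb T$ be the unit circle. A matrix $H\in M_N(\mathbb T)$ is called complex Hadamard when $HH^*=N1_N$. Every finite abelian group $G$ provides an example, namely its character table $F_G$, known as the Fourier matrix of $G$. Many other examples are listed in \cite{tzy}.

The glow of $H$ is the law of the variable
$$\Omega=\sum_{ij}a_iH_{ij}b_j$$
where the phases $a_i,b_j\in\mathbb T$ are independent and uniform. This invariant is due to Banica, and has its origin in the Gale-Berlekamp switching game \cite{ba1}, \cite{ba2}. Since it is invariant under rotations, and compactly supported, it is determined by the even moments of $|\Omega|$.

These moments were expanded in \cite{ba1}, \cite{ba2} in powers of $N^{-1}$. The first two terms were shown to be the same for all $H$. The main result of \cite{ba2}, Theorem 3.6 there, gives the first four terms for $H=F_G$, and these do not depend on $G$. Its proof starts with a M\"obius inversion over set partitions. It then counts the solutions of certain linear systems over $G$, asymptotically in general, and exactly, by a case analysis, for one particular system. The book \cite[Chapter 11]{ba3} uses the same approach.

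We prove here the following statement, whose case $H=F_G$ is the theorem of \cite{ba2}.

\bigskip

\noindent {\bf Theorem.} {\em For every complex Hadamard matrix $H\in M_N(\mathbb T)$ and every integer $p\geq1$,
$$\frac{1}{p!}\int_{\mathbb T^N\times\mathbb T^N}\left(\frac{|\Omega|}{N}\right)^{2p}=1-K_1N^{-1}+K_2N^{-2}-K_3N^{-3}+O(N^{-4})$$
where the implied constant depends on $p$ only, and where}
$$K_1=\binom p2,\qquad K_2=\binom p2\frac{3p^2+p-8}{12},\qquad K_3=\binom p3\frac{p^3+4p^2+p-18}{8}$$

\medskip

As far as we know, the extension beyond Fourier matrices is new. It disproves the conjecture, made after Theorem 2.8 in \cite{ba1}, that the $N^{-2}$ term depends on $H$.

The idea is as follows. Integrating over $a$ expresses the glow through the joint moments of the row sums $(Hb)_i$. To find these, we give weights to finitely many rows, discard the others, and integrate over $b$ instead. The orthogonality of the rows then produces a Gaussian factor, whose first correction does not depend on $H$. This one correction, together with the fourth moment of a single row sum, gives all of $K_1,K_2,K_3$.

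The tools are classical. Proposition 1.2 is the power series form of Kluyver's product formula for planar random walks \cite{klu}, see also \cite{bns}, and expanding this product around its Gaussian factor goes back at least to Rayleigh \cite{ray}. Conditioning the glow on one of the two phase vectors was already done in \cite{ba1}, \cite{ba2}. Our contribution is the exchange of integrations in Lemma 2.2, which replaces the counting arguments. No outside result is needed for the proof.

Section 1 sets up the product formula, section 2 applies it to the row sums, and section 3 deduces the theorem. In section 4, which is not needed for the proof, we check that the universality stops at the $N^{-4}$ term.

\section{Random phases}

We write $\E$ for the integral over all the phases present. The moments will be encoded by means of two entire functions.

\begin{definition}
We set $f(t)=\sum_{k\geq0}t^k/k!^2$, and
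$$g(t)=e^{-t}f(t)=\sum_{k\geq0}g_kt^k=1-\frac{t^2}{4}+\frac{t^3}{9}-\frac{5t^4}{192}+\ldots$$
\end{definition}

The function $f$ turns a sum with random phases into a product:

\begin{proposition}
For $z\in\mathbb C^n$, and $a\in\mathbb T^n$ uniform, we have:
\begin{gather}
\E f\Big(\Big|\sum_ia_iz_i\Big|^2\Big)=\prod_if(|z_i|^2)=e^{\|z\|^2}\prod_ig(|z_i|^2)\label{product}\\
\E\Big|\sum_ia_iz_i\Big|^4=\sum_i|z_i|^4+4\sum_{i<l}|z_i|^2|z_l|^2\label{fourth}
\end{gather}
\end{proposition}

\begin{proof}
The monomials in $a$ are orthonormal, so the multinomial theorem gives:
$$\frac{1}{p!^2}\,\E\Big|\sum_ia_iz_i\Big|^{2p}=\sum_{k_1+\ldots+k_n=p}\ \prod_i\frac{|z_i|^{2k_i}}{k_i!^2}$$
The sum over all $p\geq0$ is \eqref{product}, and the case $p=2$ is \eqref{fourth}.
\end{proof}

Our series will be used only through their Taylor coefficients. Thus we say that a series is $O(N^{-m})$ when each coefficient is, with a constant which may depend on the monomial, but not on $N$, on $H$, or on any choice of rows and columns. This property is preserved under multiplication by a fixed series, such as $e^t$.

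Since $g$ has no linear term, multiplying out a product of its values gives:
\begin{equation}\label{expand}
\prod_{j=1}^Ng\Big(\frac{Y_j}{N}\Big)=1+\sum_{r\geq1}\ \sum_{k_1,\ldots,k_r\geq2}\frac{g_{k_1}\ldots g_{k_r}}{N^{k_1+\ldots+k_r}}\sum_{j_1<\ldots<j_r}Y_{j_1}^{k_1}\ldots Y_{j_r}^{k_r}
\end{equation}

We call $(k_1,\ldots,k_r)$ a \emph{type}, and $d=\sum_i(k_i-1)$ its \emph{order}. The innermost sum has $\binom Nr\leq N^r$ terms. So, if these terms have expectation $O(1)$, \emph{a type of order $d$ contributes $O(N^{-d})$ to the expectation of the product}. Below, the $Y_j$ will be homogeneous of positive degree in the variables of the series. Each Taylor coefficient then involves only a finite set of types, independent of $N$, and these estimates can be added up.

\section{Row sums}

We fix a complex Hadamard matrix $H\in M_N(\mathbb T)$, and we set:
$$x_i=\frac{1}{N}\Big|\sum_jH_{ij}b_j\Big|^2$$

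Since $H/\sqrt N$ is unitary, $\sum_ix_i=N$. Since $|H_{ij}|=1$, formula \eqref{fourth} gives:
\begin{equation}\label{square}
\E x_i^2=2-N^{-1}
\end{equation}

These variables determine the glow, as follows.

\begin{proposition}
The moments of the glow have the generating series:
$$\sum_{p\geq0}\frac{t^p}{p!^2}\,\E\left(\frac{|\Omega|}{N}\right)^{2p}=e^t\,\E\prod_{i=1}^Ng\Big(\frac{tx_i}{N}\Big)$$
\end{proposition}

\begin{proof}
For $t\geq0$, apply \eqref{product} to $z=\sqrt t\,Hb/N$, which satisfies $|z_i|^2=tx_i/N$ and $\|z\|^2=t$. Then integrate over $b$.
\end{proof}

The key step is the computation of the joint moments of the $x_i$.

\begin{lemma}
For fixed $k_1,\ldots,k_r\geq1$, and any distinct rows $i_1,\ldots,i_r$, we have
$$\frac{\E(x_{i_1}^{k_1}\ldots x_{i_r}^{k_r})}{k_1!\ldots k_r!}=1-\frac1N\left(\frac14\sum_ik_i(k_i-1)+\sum_{i<l}k_ik_l\right)+O(N^{-2})$$
with the implied constant depending on $k_1,\ldots,k_r$ only.
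\end{lemma}

\begin{proof}
After permuting the rows, we may take them to be $1,\ldots,r$. Given real variables $u_1,\ldots,u_r$, we set:
$$W=\frac{1}{\sqrt N}\sum_{i=1}^r\sum_{j=1}^Nu_ia_iH_{ij}b_j,\qquad y_j=\Big|\sum_{i=1}^ru_ia_iH_{ij}\Big|^2$$

The rows being orthogonal, $\sum_jy_j/N=u_1^2+\ldots+u_r^2$. We now compute $\E f(|W|^2)$ twice by \eqref{product}, integrating first over $a$, or first over $b$. This gives:
\begin{equation}\label{swap}
\E\prod_{i=1}^rf(u_i^2x_i)=e^{u_1^2+\ldots+u_r^2}\ \E\prod_{j=1}^Ng\Big(\frac{y_j}{N}\Big)
\end{equation}

We expand the last product by \eqref{expand}. Each $y_j$ is a quadratic form in $u$, with coefficients of modulus at most $2$, so a type of order $d$ contributes $O(N^{-d})$. The only type of order $1$ is $(2)$, and $\E y_j^2$ is given by \eqref{fourth}. Therefore:
$$\E\prod_{i=1}^rf(u_i^2x_i)=e^{u_1^2+\ldots+u_r^2}\left(1-\frac1N\Big(\frac14\sum_iu_i^4+\sum_{i<l}u_i^2u_l^2\Big)+O(N^{-2})\right)$$

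The lemma follows by taking the coefficient of $u_1^{2k_1}\ldots u_r^{2k_r}$ on both sides, and multiplying it by $k_1!\ldots k_r!$.
\end{proof}

\section{Universality}

It remains to insert these joint moments into the generating series.

\begin{theorem}
For every complex Hadamard matrix $H\in M_N(\mathbb T)$, and $p\geq1$,
$$\frac{1}{p!}\,\E\left(\frac{|\Omega|}{N}\right)^{2p}=1-K_1N^{-1}+K_2N^{-2}-K_3N^{-3}+O(N^{-4})$$
with $K_1=\binom p2$, $K_2=\binom p2\frac{3p^2+p-8}{12}$, $K_3=\binom p3\frac{p^3+4p^2+p-18}{8}$, and with the implied constant depending on $p$ only. In particular, this holds for all the Fourier matrices $F_G$.
\end{theorem}

\begin{proof}
We expand $\E\prod_ig(tx_i/N)$ by \eqref{expand}. The joint moments are $O(1)$ by Lemma 2.2, so the types of order at least $4$ contribute $O(N^{-4})$. The others are listed below, with their joint moments taken from \eqref{square} and Lemma 2.2. The last column is the product of the three middle ones with $(t/N)^{k_1+\ldots+k_r}$, up to $O(N^{-4})$.
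$$\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c|c}
\text{type}&\text{terms}&g_{k_1}\ldots g_{k_r}&\text{joint moment}&\text{contribution}\\ \hline
(2)&N&-\frac14&2-\frac1N&-\frac{t^2}{2N}+\frac{t^2}{4N^2}\\
(3)&N&\frac19&6-\frac9N+O(N^{-2})&\frac{2t^3}{3N^2}-\frac{t^3}{N^3}\\
(2,2)&\binom N2&\frac1{16}&4-\frac{20}{N}+O(N^{-2})&\frac{t^4}{8N^2}-\frac{3t^4}{4N^3}\\
(4)&N&-\frac5{192}&24+O(N^{-1})&-\frac{5t^4}{8N^3}\\
(2,3),(3,2)&2\binom N2&-\frac1{36}&12+O(N^{-1})&-\frac{t^5}{3N^3}\\
(2,2,2)&\binom N3&-\frac1{64}&8+O(N^{-1})&-\frac{t^6}{48N^3}
\end{array}$$

Thus the series in Proposition 2.1 equals:
$$e^t\left(1-\frac{t^2}{2N}+\frac{1}{N^2}\Big(\frac{t^2}{4}+\frac{2t^3}{3}+\frac{t^4}{8}\Big)-\frac{1}{N^3}\Big(t^3+\frac{11t^4}{8}+\frac{t^5}{3}+\frac{t^6}{48}\Big)+O(N^{-4})\right)$$

The quantity in the statement is the coefficient of $t^p/p!$ in this series. The coefficient of $t^p/p!$ in $t^me^t$ being $m!\binom pm$, we obtain $K_1=\binom p2$, and:
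\begin{align*}
K_2&=\frac12\binom p2+4\binom p3+3\binom p4=\binom p2\frac{3p^2+p-8}{12}\\
K_3&=6\binom p3+33\binom p4+40\binom p5+15\binom p6=\binom p3\frac{p^3+4p^2+p-18}{8}\qedhere
\end{align*}
\end{proof}

The leading term $p!$ is the $2p$-th absolute moment of a standard complex Gaussian. By rotational invariance and the moment method, we recover as well the fact from \cite{ba1}, \cite{ba2} that $\Omega/N$ converges in law to this Gaussian as $N\to\infty$.

\section{Concluding remarks}

The identity \eqref{swap} also shows where $H$ first enters the moments. For Fourier matrices, the dependence found below agrees with the one coming from \cite[Lemma 3.5]{ba2}.

\begin{proposition}
For a complex Hadamard matrix $H\in M_N(\mathbb T)$ we have
$$\frac{1}{4!}\,\E\left(\frac{|\Omega|}{N}\right)^8=c_N+\frac{3}{2N^8}\sum_{i<l}|\sigma_{il}|^2$$
where $\sigma_{il}=\sum_jH_{ij}^2\overline{H}_{lj}^{\,2}$, and where $c_N$ depends on $N$ only.
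\end{proposition}

\begin{proof}
Write $\equiv$ for equality up to terms independent of $H$. The law of a single $x_i$ does not depend on $H$, so at $t^4$ only the type $(2,2)$ matters in Proposition 2.1:
$$\frac{1}{4!}\,\E\left(\frac{|\Omega|}{N}\right)^8\equiv\frac{3}{2N^4}\sum_{i<l}\E(x_i^2x_l^2)$$

The same argument, applied to \eqref{swap} with $r=2$, shows that $\E(x_1^2x_2^2)$ is, modulo $\equiv$, the coefficient of $u_1^4u_2^4$ in $\frac{1}{2N^4}\E(\sum_jy_j^2)^2$. Now the orthogonality of the two rows gives:
$$\sum_jy_j^2=N(u_1^4+4u_1^2u_2^2+u_2^4)+2u_1^2u_2^2\operatorname{Re}(a_1^2\bar a_2^2\sigma_{12})$$
Hence $\E(x_1^2x_2^2)\equiv N^{-4}|\sigma_{12}|^2$, and likewise for any other pair of rows.
\end{proof}

Take for instance $N=2^n$. For the Walsh matrix, $G=\mathbb Z_2^n$, all the numbers $\sigma_{il}$ equal $N$. For $G=\mathbb Z_N$, exactly $N/2$ pairs $i<l$ have $\sigma_{il}=N$, and the others have $\sigma_{il}=0$. The two normalized eighth moments thus differ by $\frac34(N-2)N^{-5}$. So, even within the Fourier matrices, no formula depending only on $N$ and $p$ can improve the error in Theorem 3.1 to $o(N^{-4})$ for all $p$.

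\end{document}
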